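# A Local Proof of the Regret Bound of Adaptive Optimistic Online Mirror Descent for Extensive-form Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Optimistic Online Mirror Descent (Ada-OOMD) is a regret minimization algorithm for extensive-form games. For a dilated Euclidean regularizer with nondecreasing weights, its regret is bounded by the weights and the errors in predicting the instantaneous counterfactual regrets. The existing proof first analyzes mirror descent on the whole strategy polytope and then decomposes the result over the decision points. We show that the decomposition alone suffices when it is applied to the regularized objective instead of the loss. The proof uses one identity on the tree and one inequality for a quadratic on a simplex, and it preserves all constants. With the usual bottom-up updates, it also covers iterates at which the regularizer is not differentiable.

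## 1 Introduction

Counterfactual regret minimization [13] bounds the regret of a player in an extensive-form game by a sum over decision points. Optimistic mirror descent [2, 12] has small regret when the losses are predictable, and it can be run on a game tree with a dilated regularizer [4]. Ada-OOMD [7] combines these two guarantees. Its main bound is Theorem 2 below.

The proof in [7] has two stages. The first derives a general mirror descent bound (Theorem 1) from a proximal inequality and a forward-regret theorem of Joulani et al. [8]. The second decomposes the terms of that bound over the tree. Related analyses also work with a mirror descent inequality on the whole strategy set. Hsieh et al. [6] treat optimism with one adaptive weight per player. Fiegel et al. [5] treat separate adaptive weights at the decision points, for Legendre regularizers and without optimism.

This paper removes the first stage. Consider the regularized objective built from the true loss of a round. At each decision point, the played strategy minimizes the local cost of this objective plus a linear term, and the coefficient of that term is exactly the prediction error in the theorem. The played strategy is therefore nearly optimal at every decision point. One identity then shows that it is nearly optimal on the tree. The same identity, applied at the exact minimizer, gives the term that telescopes over time.

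The tools are known:

- The local costs are the laminar losses of Farina et al. [3].
- The identity is a tree form of the performance difference lemma [9]. Its linear case is Lemma 3 in [7] (see also [10]), and a regularized decomposition for games appears in [14]. Its use at an exact minimizer parallels the soft suboptimality lemma of [15].
- Bounding regret by the suboptimality of the played point in the next objective is familiar from the strong FTRL lemma [11].

Our contribution is the proof of Theorem 2 obtained by applying this identity twice to the Ada-OOMD objective.

## 2 Preliminaries

### 2.1 Sequence-form Strategies

Let $\mathcal J$ be a finite tree of decision points with root $o$, and let $\Delta_j$ be the simplex over the actions at $j$. The decision points that may immediately follow action $a$ at $j$ form the set $C_{j,a}$. Each $k\ne o$ belongs to exactly one such set, and we write $p_k=(j,a)$.

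A strategy specifies a decision $\hat{\boldsymbol x}_j\in\Delta_j$ at every $j$. Its sequence form $\boldsymbol x$ is defined by $x_{p_o}=1$ and $x_{(j,a)}=x_{p_j}\hat{\boldsymbol x}_j[a]$. These vectors form the treeplex $\mathcal X$. Writing $\boldsymbol l[j]$ for the block of a vector $\boldsymbol l$ at $j$, we have $\langle\boldsymbol l,\boldsymbol x\rangle=\sum_jx_{p_j}\langle\boldsymbol l[j],\hat{\boldsymbol x}_j\rangle$. All norms are Euclidean.

The counterfactual loss and the instantaneous regret of a loss $\boldsymbol l$ under $\boldsymbol x$ are

$$
\hat{\boldsymbol l}_j[a]=\boldsymbol l[j,a]+\sum_{k\in C_{j,a}}\langle\hat{\boldsymbol l}_k,\hat{\boldsymbol x}_k\rangle,
\qquad
\hat{\boldsymbol r}_j=\langle\hat{\boldsymbol l}_j,\hat{\boldsymbol x}_j\rangle\boldsymbol 1-\hat{\boldsymbol l}_j. \tag{1}
$$

More generally, a function $H(\boldsymbol u)=\sum_ju_{p_j}h_j(\hat{\boldsymbol u}_j)$ with $h_j:\Delta_j\to\mathbb R$ is called *separable*. Its *local costs* under $\boldsymbol x$ are

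$$
H_j^{\boldsymbol x}(\boldsymbol y)=h_j(\boldsymbol y)+\sum_a\boldsymbol y[a]\sum_{k\in C_{j,a}}H_k^{\boldsymbol x}(\hat{\boldsymbol x}_k),
\qquad\boldsymbol y\in\Delta_j. \tag{2}
$$

This is the cost of choosing $\boldsymbol y$ at $j$ and following $\boldsymbol x$ afterwards. Local costs depend linearly on the family $(h_j)$. For $H=\langle\boldsymbol l,\cdot\rangle$, the recursion is that of (1), so $H_j^{\boldsymbol x}(\boldsymbol y)=\langle\hat{\boldsymbol l}_j,\boldsymbol y\rangle$.

### 2.2 Ada-OOMD

Given regularizers $q^0,q^1,\dots$, let $q^{0:t}=q^0+\dots+q^t$, with Bregman divergence

$$
\mathcal B_t(\boldsymbol u\|\boldsymbol z)=q^{0:t}(\boldsymbol u)-q^{0:t}(\boldsymbol z)-\langle\nabla q^{0:t}(\boldsymbol z),\boldsymbol u-\boldsymbol z\rangle.
$$

In round $t$, with prediction $\boldsymbol m^t$ and loss $\boldsymbol l^t$, the algorithm computes

$$
\begin{aligned}
\boldsymbol x^t&\in\operatorname*{argmin}_{\mathcal X}G^t,
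&G^t(\boldsymbol u)&=\langle\boldsymbol m^t,\boldsymbol u\rangle+q^t(\boldsymbol u)+\mathcal B_{t-1}(\boldsymbol u\|\boldsymbol z^t),\\
\boldsymbol z^{t+1}&\in\operatorname*{argmin}_{\mathcal X}F^t,
&F^t(\boldsymbol u)&=\langle\boldsymbol l^t,\boldsymbol u\rangle+q^t(\boldsymbol u)+\mathcal B_{t-1}(\boldsymbol u\|\boldsymbol z^t).
\end{aligned}\tag{3}
$$

The played strategy is $\boldsymbol x^t$. The initialization is $\boldsymbol x^0=\boldsymbol z^1\in\operatorname{argmin}_{\mathcal X}q^0$. We regard it as round $0$, with $\boldsymbol l^0=\boldsymbol m^0=\boldsymbol 0$ and $\mathcal B_{-1}=0$.

### 2.3 The Dilated Euclidean Regularizer

For $\eta>0$ and weights $0\le\beta_j^0\le\beta_j^1\le\cdots$, the regularizer and its divergence are

$$
q^{0:t}(\boldsymbol u)=\sum_ju_{p_j}\frac{\beta_j^t}{2\eta}\|\hat{\boldsymbol u}_j\|^2,
\qquad
\mathcal B_t(\boldsymbol u\|\boldsymbol z)=\sum_ju_{p_j}\frac{\beta_j^t}{2\eta}\|\hat{\boldsymbol u}_j-\hat{\boldsymbol z}_j\|^2. \tag{4}
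$$

To check the second formula when all $z_{p_j}>0$, note that

$$
u_{p_j}\|\hat{\boldsymbol u}_j-\hat{\boldsymbol z}_j\|^2=\|\boldsymbol u[j]-u_{p_j}\hat{\boldsymbol z}_j\|^2/u_{p_j}
$$

differs from $u_{p_j}\|\hat{\boldsymbol u}_j\|^2$ by an affine function of $\boldsymbol u$, and vanishes together with its gradient at $\boldsymbol z$. When some $z_{p_j}=0$, the gradient need not exist. Then (4), with the stored decisions $\hat{\boldsymbol z}_j$, is the definition of $\mathcal B_t$.

Both objectives in (3) are now separable. As usual [4, 10], such an objective $H$ is minimized *bottom-up*: one chooses $\hat{\boldsymbol x}_j\in\operatorname{argmin}_{\Delta_j}H_j^{\boldsymbol x}$ at every $j$, children first, breaking ties arbitrarily. This produces exactly the minimizers of $H$ on $\mathcal X$ (Remark 1 in Appendix B), and it supplies the decisions at unreached points.

## 3 Regret Bounds

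We keep the numbering of [7]. The statements are taken from its appendix, where they are displays (7), (13) and (17). The update rule and the hypotheses are the ones used by the proofs there.

**Theorem 1.** *Let $\mathcal X$ be any closed convex set in $\mathbb R^n$. Assume that each $q^t$ is differentiable, each $q^{0:t}$ is convex, and the minimizers in (3) exist. Then, for every $\boldsymbol x'\in\mathcal X$,*

$$
\begin{aligned}
\sum_{t=1}^T\langle\boldsymbol l^t,\boldsymbol x^t-\boldsymbol x'\rangle
\le{}&q^{0:T}(\boldsymbol x')-\sum_{t=0}^Tq^t(\boldsymbol x^t)+\sum_{t=1}^T\langle\boldsymbol l^t-\boldsymbol m^t,\boldsymbol x^t-\boldsymbol z^{t+1}\rangle\\
&-\sum_{t=1}^T\big(\mathcal B_{t-1}(\boldsymbol x^t\|\boldsymbol z^t)+\mathcal B_t(\boldsymbol z^{t+1}\|\boldsymbol x^t)\big).
\end{aligned}\tag{5}
$$

Theorem 1 is included for completeness and is not used below. Appendix A proves it by the standard argument, for which we claim no novelty.

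On a treeplex, let $\hat{\boldsymbol r}_j^t$ and $\hat{\boldsymbol r}_j'^t$ be the instantaneous regrets of $\boldsymbol l^t$ and $\boldsymbol m^t$, both under $\boldsymbol x^t$. The prediction error

$$
\boldsymbol\delta_j^t=\hat{\boldsymbol r}_j^t-\hat{\boldsymbol r}_j'^t
$$

is then the instantaneous regret of $\boldsymbol l^t-\boldsymbol m^t$ under $\boldsymbol x^t$.

**Theorem 2.** *Run Ada-OOMD on a treeplex with the regularizer (4), nonnegative nondecreasing weights, and bottom-up updates. A weight $\beta_j^t$ may be zero only if $\boldsymbol\delta_j^t=\boldsymbol 0$, and $0/0$ is read as $0$. Then, for every $\boldsymbol x'\in\mathcal X$,*

$$
\begin{aligned}
\sum_{t=1}^T\langle\boldsymbol l^t,\boldsymbol x^t-\boldsymbol x'\rangle
&\le\frac1{2\eta}\sum_{j\in\mathcal J}x'_{p_j}\beta_j^T+\frac\eta2\sum_{t=1}^T\sum_{j\in\mathcal J}z_{p_j}^{t+1}\frac{\|\boldsymbol\delta_j^t\|^2}{\beta_j^t}\\
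&\le\frac12\sum_{j\in\mathcal J}\left(\frac{\beta_j^T}\eta+\sum_{t=1}^T\frac{\eta\|\boldsymbol\delta_j^t\|^2}{\beta_j^t}\right).
\end{aligned}\tag{6}
$$

**Corollary 1.** *Let $s_j^t=\big(\sum_{k=1}^t\|\boldsymbol\delta_j^k\|^2\big)^{1/2}$. If the weights in Theorem 2 satisfy $\beta_j^t=s_j^t$ for all $j$ and $t\ge1$, then*

$$
\sum_{t=1}^T\langle\boldsymbol l^t,\boldsymbol x^t-\boldsymbol x'\rangle\le\frac12\left(2\eta+\frac1\eta\right)\sum_{j\in\mathcal J}s_j^T. \tag{7}
$$

The proofs are in Appendices B and C. The bounds hold for all sequences that satisfy the stated relations, however the weights were obtained. This matters in Corollary 1, where, as in [7], the weight of round $t$ involves the data of that round.

## 4 Conclusion

The table compares the two proofs of Theorem 2.

| Ingredient | In [7] | In this paper |
|---|---|---|
| Proximal inequality on the treeplex | Cited | Needed only for a quadratic on one simplex, see (11) |
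| Forward-regret theorem | Cited | Not used |
| Theorem 1 and its three-term split | Derived from the two results above | Not used |
| Convexity of the dilated regularizer, and its differentiability at the iterates | Required | Not used |
| Decomposition over the tree | Cited, for linear losses | Proved by one summation, for all separable functions |
| Formula (4), completing a square, telescoping | Used | Used |

Substituting the short proof of Theorem 1 from Appendix A would shorten the proof in [7], but it would still need both convex analysis on the treeplex and the decomposition. It would also need an extra argument at the boundary. Moving mass $\epsilon$ to an unreached point $j$ with decision $\boldsymbol y$ contributes $\epsilon\beta_j^t\|\boldsymbol y\|^2/(2\eta)$ to the regularizer. This is not affine in $\boldsymbol y$ when $\beta_j^t>0$ and $j$ has at least two actions, so there is no gradient. Euclidean updates can assign probability zero to an action, so such iterates do occur. The local proof treats them like all other iterates.

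## A Proof of Theorem 1

*Proof.* Each $H\in\{F^t,G^t\}$ differs from $q^{0:t}$ by an affine function. If $\boldsymbol w$ minimizes $H$ on $\mathcal X$, then for all $\boldsymbol u\in\mathcal X$,

$$
H(\boldsymbol u)-H(\boldsymbol w)=\langle\nabla H(\boldsymbol w),\boldsymbol u-\boldsymbol w\rangle+\mathcal B_t(\boldsymbol u\|\boldsymbol w)\ge\mathcal B_t(\boldsymbol u\|\boldsymbol w). \tag{8}
$$

Apply this to $G^t$ with $\boldsymbol u=\boldsymbol z^{t+1}$, and to $F^t$ with $\boldsymbol u=\boldsymbol x'$. Since $F^t-G^t=\langle\boldsymbol l^t-\boldsymbol m^t,\cdot\rangle$, adding the two inequalities gives

$$
F^t(\boldsymbol x^t)-F^t(\boldsymbol x')\le\langle\boldsymbol l^t-\boldsymbol m^t,\boldsymbol x^t-\boldsymbol z^{t+1}\rangle-\mathcal B_t(\boldsymbol z^{t+1}\|\boldsymbol x^t)-\mathcal B_t(\boldsymbol x'\|\boldsymbol z^{t+1}). \tag{9}
$$

Expand $F^t$ by (3) and sum over $t=0,\dots,T$. The divergences involving $\boldsymbol x'$ telescope to $-\mathcal B_T(\boldsymbol x'\|\boldsymbol z^{T+1})\le0$ on the right. The remaining terms give (5). ∎

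## B Proof of Theorem 2

**Lemma 1** *(Performance difference identity, cf. [3, 9]). For every separable $H$ and all strategies $\boldsymbol x,\boldsymbol u$,*

$$
H(\boldsymbol u)-H(\boldsymbol x)=\sum_{j\in\mathcal J}u_{p_j}\big(H_j^{\boldsymbol x}(\hat{\boldsymbol u}_j)-H_j^{\boldsymbol x}(\hat{\boldsymbol x}_j)\big). \tag{10}
$$

*Proof.* Put $\boldsymbol y=\hat{\boldsymbol u}_j$ in (2), multiply by $u_{p_j}$, and sum over $j$. Since $u_{p_j}\hat{\boldsymbol u}_j[a]=u_{p_k}$ for $k\in C_{j,a}$,

$$
\sum_ju_{p_j}H_j^{\boldsymbol x}(\hat{\boldsymbol u}_j)=H(\boldsymbol u)+\sum_{k\ne o}u_{p_k}H_k^{\boldsymbol x}(\hat{\boldsymbol x}_k).
$$

So the right side of (10) equals $H(\boldsymbol u)-H_o^{\boldsymbol x}(\hat{\boldsymbol x}_o)$. Taking $\boldsymbol u=\boldsymbol x$ shows that $H_o^{\boldsymbol x}(\hat{\boldsymbol x}_o)=H(\boldsymbol x)$. ∎

*Proof of Theorem 2.* Fix $t\ge0$. Write $F,G,\boldsymbol x,\boldsymbol z,\boldsymbol\delta_j$ for $F^t,G^t,\boldsymbol x^t,\boldsymbol z^{t+1},\boldsymbol\delta_j^t$, and let $b_j=\beta_j^t/\eta$.

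By (2)–(4), every local cost $\varphi$ of $F$ or $G$ at $j$ is $\frac{b_j}2\|\boldsymbol y\|^2$ plus an affine function. If $\boldsymbol w$ minimizes $\varphi$ on $\Delta_j$, then for all $\boldsymbol y\in\Delta_j$,

$$
\varphi(\boldsymbol y)-\varphi(\boldsymbol w)=\langle\nabla\varphi(\boldsymbol w),\boldsymbol y-\boldsymbol w\rangle+\frac{b_j}2\|\boldsymbol y-\boldsymbol w\|^2\ge\frac{b_j}2\|\boldsymbol y-\boldsymbol w\|^2. \tag{11}
$$

The decision $\hat{\boldsymbol z}_j$ minimizes $F_j^{\boldsymbol z}$. So Lemma 1 at $\boldsymbol z$, together with (11) and (4), gives

$$
F(\boldsymbol x')-F(\boldsymbol z)\ge\mathcal B_t(\boldsymbol x'\|\boldsymbol z). \tag{12}
$$

The decision $\hat{\boldsymbol x}_j$ minimizes $G_j^{\boldsymbol x}$. Since $F-G=\langle\boldsymbol l^t-\boldsymbol m^t,\cdot\rangle$, definitions (1) and (2) show that $F_j^{\boldsymbol x}-G_j^{\boldsymbol x}$ equals $-\langle\boldsymbol\delta_j,\cdot\rangle$ plus a constant on $\Delta_j$. By (11) and completing the square,

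$$
F_j^{\boldsymbol x}(\boldsymbol y)-F_j^{\boldsymbol x}(\hat{\boldsymbol x}_j)\ge\frac{b_j}2\|\boldsymbol y-\hat{\boldsymbol x}_j\|^2-\langle\boldsymbol\delta_j,\boldsymbol y-\hat{\boldsymbol x}_j\rangle\ge-\frac{\|\boldsymbol\delta_j\|^2}{2b_j}.
$$

(If $b_j=0$, the last two expressions are both zero.) So Lemma 1 at $\boldsymbol x$ gives

$$
F(\boldsymbol z)-F(\boldsymbol x)\ge-\varepsilon_t,
\qquad
\varepsilon_t:=\sum_jz_{p_j}\frac{\|\boldsymbol\delta_j\|^2}{2b_j}. \tag{13}
$$

The weights are nonnegative and nondecreasing, so $q^t\ge0$ and $\mathcal B_{t-1}\ge0$. Hence $\langle\boldsymbol l^t,\boldsymbol x\rangle\le F(\boldsymbol x)$. Adding (12) and (13) and expanding $F(\boldsymbol x')$, we obtain

$$
\langle\boldsymbol l^t,\boldsymbol x^t-\boldsymbol x'\rangle\le q^t(\boldsymbol x')+\mathcal B_{t-1}(\boldsymbol x'\|\boldsymbol z^t)-\mathcal B_t(\boldsymbol x'\|\boldsymbol z^{t+1})+\varepsilon_t. \tag{14}
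$$

Sum over $t=0,\dots,T$. Since $\boldsymbol l^0=\boldsymbol 0$, $\varepsilon_0=0$, $\mathcal B_{-1}=0$ and $\mathcal B_T\ge0$, the regret is at most $q^{0:T}(\boldsymbol x')+\sum_{t=1}^T\varepsilon_t$. The first line of (6) follows from $\|\hat{\boldsymbol x}'_j\|\le1$, and the second from $x'_{p_j},z_{p_j}^{t+1}\le1$. ∎

*Remark 1.* Lemma 1 also justifies the bottom-up rule of Section 2.3. If $\boldsymbol x$ is computed bottom-up, every summand in (10) is nonnegative, so $\boldsymbol x$ minimizes $H$. If $\boldsymbol u$ is another minimizer, then $\hat{\boldsymbol u}_j$ minimizes $H_j^{\boldsymbol x}$ wherever $u_{p_j}>0$. Set $\hat{\boldsymbol u}_j=\hat{\boldsymbol x}_j$ elsewhere, which leaves the sequence form unchanged. Induction from the leaves gives $H_j^{\boldsymbol u}=H_j^{\boldsymbol x}$ for all $j$, so $\boldsymbol u$ is also a bottom-up solution.

## C Proof of Corollary 1

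*Proof.* We use the usual square-root estimate (cf. [1]). Since $0\le s_j^{t-1}\le s_j^t$,

$$
\frac{\|\boldsymbol\delta_j^t\|^2}{s_j^t}=\frac{(s_j^t-s_j^{t-1})(s_j^t+s_j^{t-1})}{s_j^t}\le2(s_j^t-s_j^{t-1}). \tag{15}
$$

The sum over $t=1,\dots,T$ is at most $2s_j^T$. Substituting this and $\beta_j^T=s_j^T$ into the second line of (6) gives (7). ∎
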